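# A Classification of Total Feedback Semantics for Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted policy evaluation can be read as a partial trace, defined on feedback loops that contract. This paper determines how far that trace extends. On countable state spaces, the total traces on Bellman transformers form exactly the cube $[0,1]^3$. A trace may assign arbitrary values to the zero-reward simple random walks on $\mathbb Z^2$, on $\mathbb Z^3$ and on the free group of rank two, and these three numbers determine its value on every other loop. Only the trace axioms are assumed. Three further results delimit this classification. First, every point of the cube extends to standard Borel spaces, where a fourth independent parameter appears. Second, contextual congruence for discounted components holds for every total trace, while exact abstraction preserves values only on the diagonal of the cube. Third, monotone nonexpansive maps on countable spaces have exactly two total traces, and general nonexpansive maps have none.

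## 1 Introduction

Policy evaluation solves the equation $V=r+PV$. When the kernel $P$ carries a discount, the solution is unique. Zhang [1] reads this solution as a guarded Banach trace and derives contextual and abstraction bounds for circuits of open components. That trace is defined only on contractive loops, and [1] leaves aside whether Bellman transformers carry a total trace.

Undiscounted maps already occur in this framework, as identity wires and as pullbacks along abstractions. A loop through such maps can run forever, and its Bellman equation then has many solutions. A total trace must select one solution for each loop, consistently with the laws for rewiring diagrams [2]. One familiar selection pays a fixed amount to every infinite run. We ask what other selections the laws allow, and which theorems of the guarded theory survive.

On countable spaces the laws distinguish exactly three kinds of infinite run. Every total trace has the form

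$$
V(z)=\sum_{n\ge0}P^nr(z)+c_1\,\mathbb P_z(\text{recurrent})+c_2\,\mathbb P_z(\text{atomic escape})+c_3\,\mathbb P_z(\text{atomless escape}). \tag{1}
$$

The three events are that the run ends in a recurrent class, in another atom of the Poisson boundary, or in the atomless part of that boundary. The axioms mention neither recurrence nor boundaries, and they impose no continuity in $P$.

We prove the following.

- **Total traces on Borel spaces.** The guarded trace has a four-parameter family of total extensions (Theorem 4.5).
- **Classification.** On countable spaces, formula (1) with $c\in[0,1]^3$ lists every total trace exactly once (Theorem 5.6). Consequently, countable substochastic matrices have a unique trace for disjoint union (Corollary 5.7).
- **Congruence and abstraction.** Discounted components satisfy contextual congruence with the optimal constant $1/(1-\gamma)$, even in unguarded contexts that copy the hole. The worst value distortion under an *exact* abstraction is $\max_i c_i-\min_i c_i$ (Theorems 6.1 and 6.2).
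- **Nonlinear maps.** Enlarging the class to monotone nonexpansive maps leaves two total traces. Dropping monotonicity leaves none (Proposition 7.1).

Section 2 discusses earlier work and Section 3 sets up notation. Section 4 constructs the traces and Section 5 classifies them. Sections 6 and 7 give consequences and extensions, Section 8 states the limitations, and Section 9 gives examples. The proofs are in Appendix A.

## 2 Background and Motivation

Three lines of work bear on the question.

**Guarded and total iteration.** Goncharov and Schröder [3] axiomatize guarded traces, with Banach fixed points as an example. Least solutions give a standard total iteration on sub-Markov kernels [4]. Extending guarded iteration by choosing one divergence value goes back to Bloom, Elgot and Wright [5, 6]. In our setting these ideas give the diagonal $c_1=c_2=c_3$, which we do not claim as new.

**Uniformity.** The closest uniqueness theorems assume uniformity, which says that iteration commutes with suitable maps between state spaces [7, 8]. Here uniformity is the conclusion of the exact abstraction theorem, so we cannot assume it. The trace axioms are known not to imply uniformity in general [6, 7]. For the exception monad, Goncharov [9] gives one uniform iteration per exception. He also gives a non-uniform operator that depends on the size of the feedback set, but it fails the sliding law (S) below. We know of no earlier classification of traces on infinite-state probabilistic systems without uniformity.

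**Boundary theory.** The decomposition of a countable chain into atomic and atomless parts is due to Blackwell [10]. The effect on the boundary of sampling at stopping times has been studied since Furstenberg; see [11]. Our classification uses approximate intertwining, a method of Elliott [12]. Related constructions for boundaries of time-dependent walks appear in [13, 14]. The additional step here is to show that the trace axioms alone force invariance under such intertwinings.

## 3 Preliminaries

All state spaces are standard Borel, and all functions and kernels on them are Borel.

### 3.1 Bellman transformers

Let $\mathbb B(S)$ be the set of functions $S\to[0,1]$.

**Definition 3.1 (Bellman transformer).** A Bellman transformer is a map $T:\mathbb B(Y)\to\mathbb B(X)$ of the form $TV=r+PV$, where $P$ is a sub-Markov kernel from $X$ to $Y$ and $0\le r\le 1-P1$. We write $T=r+P$. It is *$\gamma$-discounted* if $P1\le\gamma<1$.

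The substitution $V\mapsto(V+V_{\max})/(2V_{\max})$ puts the policy-evaluation transformers of [1], on their invariant ball, into this form. The discount is absorbed into $P$. The class also contains identities and pullbacks $\phi^*V=V\circ\phi$. Each member is a limit of discounted ones in the metric
$$d_\infty(T,T')=\sup_V\|TV-T'V\|_\infty .$$

These maps form a category $\mathsf{Bell}$ with products $\mathbb B(X)\times\mathbb B(Z)=\mathbb B(X\sqcup Z)$. Its full subcategory on countable spaces is $\mathsf{Bell}_\omega$.

### 3.2 Total traces

**Definition 3.2 (Total trace).** A total trace assigns to each endomorphism $T$ of $\mathbb B(Z)$ an element $\operatorname{fix}T\in\mathbb B(Z)$, subject to three laws for all morphisms of the appropriate types.

- **(P)** The map $a\mapsto\operatorname{fix}_V F(a,V)$ is a morphism.
- **(S)** $\operatorname{fix}(FG)=F(\operatorname{fix}(GF))$.
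- **(D)** $\operatorname{fix}_V\operatorname{fix}_W F(V,W)=\operatorname{fix}_V F(V,V)$.

This is the usual notion. By the Hasegawa–Hyland theorem [15], traces for a categorical product correspond bijectively to Conway fixed-point operators. Our morphisms are functions and include all constants, so the Conway axioms reduce to (P), (S) and (D). The corresponding trace is
$$\operatorname{Tr}(f)(x)=f_Y\big(x,\operatorname{fix}f_Z(x,\cdot)\big).$$
Taking $G=\mathrm{id}$ in (S) shows that $\operatorname{fix}T$ is a fixed point of $T$. Hence every total trace extends the guarded Banach trace of [1, Definition 3.7].

### 3.3 Survival and the Poisson boundary

For a sub-Markov kernel $P$ on $Z$, put
$$N_P=\sum_{n\ge0}P^n,\qquad e_P=\lim_nP^n1,\qquad\text{so that}\qquad N_P(1-P1)=1-e_P .$$
Let $H(P)$ be the space of bounded $h$ with $Ph=h$, and let $[0,e_P]$ denote the order interval in $H(P)$. Let $\mathcal S(P)=\{f\in\mathbb B(Z):Pf\le f\}$.

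Iterating the Bellman equation shows that the fixed points of $r+P$ are exactly the functions $N_Pr+h$ with $h\in[0,e_P]$. In particular, the fixed point is unique when $e_P=0$.

Let $(X_n)$ be the chain, killed at $z$ with probability $1-P1(z)$. Let $\mathcal I$ be the $\sigma$-field of shift-invariant Borel sets of infinite paths. For $I\in\mathcal I$ write
$$\lambda_z(I)=h_I(z)=\mathbb P_z(\text{the chain survives and its path lies in }I).$$
Call $I$ *negligible* if $h_I=0$. The *boundary algebra* $\partial P$ is $\mathcal I$ modulo negligible sets. Relations between invariant events are understood in $\partial P$.

We use the Poisson representation [10], [16, Chapter 2]. It states that $h\mapsto\lim_n h(X_n)$ is a linear order isomorphism from $H(P)$ onto the bounded $\mathcal I$-measurable functions modulo negligible sets. Its inverse is integration against $\lambda_z$. Thus $h_I(X_n)\to1_I$ almost surely, and $I\mapsto h_I$ identifies $\partial P$ with the extreme points of $[0,e_P]$.

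## 4 Boundary Types and Total Bellman Traces

This section identifies properties of infinite runs that rewiring cannot change, and then assigns a payoff to each.

### 4.1 Boundary types

Let $J$ be an atom of $\partial P$, and put $h=h_J$. For $f\in\mathcal S(P)$, the supermartingale $f(X_n)$ has a constant limit on $J$. That constant is
$$\Lambda_h(f)=\max\{t\ge0:th\le f\},$$
because $f(z)\ge\int\lim_n f(X_n)\,d\lambda_z$ and $h(X_n)\to1$ on $J$.

**Definition 4.1 (Boundary types).** Define $\mathcal K_1\subseteq\mathcal K_2\subseteq\mathcal K_3\subseteq\mathcal K_4=\partial P$ as follows.

- $\mathcal K_3$ consists of the elements below which every disjoint family of nonzero elements is countable.
- $\mathcal K_2$ consists of the atoms.
- $\mathcal K_1$ consists of the *recurrent atoms*: those for which $f_k\uparrow f$ in $\mathcal S(P)$ implies $\Lambda_h(f_k)\uparrow\Lambda_h(f)$.

These families can be uncountable, so it is not automatic that they have Borel suprema.

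**Lemma 4.2 (Borel suprema).** *For each $i$, the family $\{h_I:I\in\mathcal K_i\}$ has a least upper bound $s_i(P)$ in $[0,e_P]$.*

*If $Z$ is countable, then $s_3(P)=s_4(P)=e_P$. In that case $s_2(P)$ is the probability of ending in an atom, and $s_1(P)$ is the probability of entering a recurrent class.*

**Lemma 4.3 (Sliding and splitting).** *For $1\le i\le4$:*

1. *If $A$ and $B$ are sub-Markov kernels in opposite directions, then $s_i(AB)=A\,s_i(BA)$.*
2. *If a sub-Markov kernel on $Z$ is a sum $P=A+B$ of kernels, then $Q=N_AB$ is sub-Markov and $s_i(P)=N_Q\,s_i(A)+s_i(Q)$.*

We call $Q$ the *sampled kernel* of the splitting. If the transitions taken from $B$ are marked, then $Q$ describes the chain observed initially and just after each mark. Thus $e_A$ is the probability of surviving without a mark, and $e_Q$ is the probability of infinitely many marks.

### 4.2 A four-parameter family

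**Definition 4.4 (Test chains).** The *loop* $P_1$ stays at a single state. The *ray* $P_2$ moves from $n$ to $n+1$ on $\mathbb N$. The *binary tree* $P_3$ appends a fair bit to a finite binary word. The *continuum tree* $P_4$ appends a uniform letter to a finite word over $[0,1]$. All four have zero reward.

**Theorem 4.5 (Total traces on standard Borel spaces).** *Put $s_0=0$. For every $c\in[0,1]^4$,*
$$\operatorname{fix}_c(r+P)=N_Pr+\sum_{i=1}^4c_i\big(s_i(P)-s_{i-1}(P)\big)$$
*is a total trace on $\mathsf{Bell}$. Moreover, $\operatorname{fix}_cP_i$ is the constant function $c_i$.*

On countable spaces the fourth term vanishes, and $\operatorname{fix}_c$ is given by (1).

## 5 Classification on Countable State Spaces

Throughout this section, $\operatorname{fix}$ is an arbitrary total trace on $\mathsf{Bell}_\omega$. Write $v_P=\operatorname{fix}P$ for its zero-reward value. Let $c_1,c_2,c_3$ be its values at the roots of $P_1,P_2,P_3$. We reduce every loop to these three.

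### 5.1 Reduction to layered chains

**Lemma 5.1 (Locality).** *Suppose no transition of $T$ goes from $C\subseteq Z$ to $Z\setminus C$. Then $(\operatorname{fix}T)|_C=\operatorname{fix}T_C$, where $T_C$ is the restriction of $T$ to $C$.*

**Definition 5.2 (Layered kernel).** A kernel is *layered* if its state space is a disjoint union of finite sets $Z_0,Z_1,\dots$ and all transitions go from some $Z_n$ to $Z_{n+1}$.

**Lemma 5.3 (Layered chains suffice).** *If $\operatorname{fix}$ and $\operatorname{fix}_c$ agree on every transformer with a layered kernel, then they agree on $\mathsf{Bell}_\omega$.*

### 5.2 Intertwining a chain with its boundary

**Lemma 5.4 (Rewards, perturbation and telescoping).** *Let $P$ be layered.*

1. *For every $0\le r\le1-P1$, we have $\operatorname{fix}(r+P)=N_Pr+v_P$.*
2. *If $0\le A\le P$, then $v_P=v_A+N_A(P-A)v_P$. In particular, $v_A\le v_P\le v_A+1-e_A$.*
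3. *If $\widetilde P$ is the chain observed on an infinite subsequence of layers, then $v_{\widetilde P}=v_P$ on those layers.*

Part 2 is a continuity estimate that follows from the equations alone. It shows that summable changes to the transitions have a vanishing effect on distant layers. We can therefore apply sliding to factorizations that hold only approximately.

**Proposition 5.5 (Value of a layered chain).** *Let $P$ be layered and stochastic. Let $p$ be the total mass of the atoms of its tail $\sigma$-field under $\mathbb P_z$. Then*
$$v_P(z)=c_2\,p+c_3(1-p).$$

**Theorem 5.6 (Classification of total traces).** *The map $(c_1,c_2,c_3)\mapsto\operatorname{fix}_c$ is a bijection from $[0,1]^3$ onto the total traces on $\mathsf{Bell}_\omega$. Each of these traces has infinitely many extensions to $\mathsf{Bell}$.*

The freedom disappears when there are no rewards.

**Corollary 5.7 (Uniqueness of the execution formula).** *The category of countable sets and substochastic matrices has exactly one trace for disjoint union:*
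$$\operatorname{Tr}^Z(K)=K_{XY}+\sum_{n\ge0}K_{XZ}K_{ZZ}^{\,n}K_{ZY}.$$

## 6 Contextual Equivalence and Abstraction

We now test two main conclusions of [1] against all total traces. A *Bellman context* is a finite expression built from fixed Bellman transformers and a hole, using composition, products and trace. The hole may occur any number of times.

**Theorem 6.1 (Congruence without guarded contexts).** *Fix any total trace on $\mathsf{Bell}$ or $\mathsf{Bell}_\omega$. For every Bellman context $\mathcal C$ and all $\gamma$-discounted $M,M'$ of the hole's type,*
$$d_\infty(\mathcal C[M],\mathcal C[M'])\le\frac{d_\infty(M,M')}{1-\gamma}.$$
*The constant is optimal.*

For Bellman contexts, this removes the linearity and guardedness hypotheses of [1, Theorem 5.8]. It also removes the factor that the certified gain there acquires at each trace node. Once the trace is total, the proof is a standard normal-form argument.

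Abstraction behaves differently. An *exact abstraction* of $T$ is a surjection $\phi:Z\to\widehat Z$ together with a transformer $\widehat T$ such that $T\phi^*=\phi^*\widehat T$. For discounted $T$ it preserves values [1, Theorem 6.3].

**Theorem 6.2 (Sharp distortion under exact abstraction).** *For the total trace on $\mathsf{Bell}_\omega$ with parameters $c$,*
$$\max_{T,\widehat T,\phi}\big\|\operatorname{fix}T-\phi^*\operatorname{fix}\widehat T\big\|_\infty=\max_{i\le3}c_i-\min_{i\le3}c_i,$$
*where the maximum is over exact abstractions.*

*Hence all exact abstractions preserve values if and only if $c=(b,b,b)$ for some $b$. In that case $\operatorname{fix}T$ is the pointwise limit, as $\gamma\uparrow1$, of the Banach fixed point of $\gamma T+(1-\gamma)b$.*

Thus a semantics can satisfy every trace law, agree with discounted evaluation, and still give a process and its exact abstraction the values $0$ and $1$.

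## 7 Extensions

The contexts of [1] may contain nonlinear side maps. Definition 3.2 applies unchanged to the following larger categories of maps between the sets $\mathbb B(S)$, with the sup metric.

**Proposition 7.1 (Nonlinear maps).**

1. *Monotone nonexpansive maps, over countable state spaces, have exactly two total traces: the least and the greatest fixed point.*
2. *Nonexpansive maps have no total trace, even over finite state spaces.*

The proof of part 2 also applies to Lipschitz maps. Some restriction on feedback is therefore necessary for the general side maps allowed in [1].

## 8 Scope and Limitations

The classification is complete for countable spaces. On standard Borel spaces we construct four independent parameters and determine all restrictions to countable spaces, but we do not prove that the four parameters are exhaustive.

All wires use one common value range. The monoidal product is the Cartesian product of value spaces, as in the definition of the guarded trace. We do not study a trace for products of state spaces. We also do not classify traces on optimality operators alone, a class lying between Bellman transformers and monotone nonexpansive maps.

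## 9 A Minimal Example and Three Random Walks

Consider the zero-reward walk on $\mathbb N$ that stays at $0$ and otherwise moves up with probability $2/3$ and down with probability $1/3$. Its bounded harmonic functions are spanned by $1$ and $2^{-n}$. The boundary has two atoms, absorption and escape, so every total trace gives
$$V(n)=c_1\,2^{-n}+c_2\,(1-2^{-n}).$$
Collapsing all states to one is an exact abstraction, with value $c_1$. For $c_1\ne c_2$ it changes the value at every $n\ge1$.

Simple random walk on $\mathbb Z^2$ is recurrent, so its value is $c_1$. On $\mathbb Z^3$ it is transient and has only constant bounded harmonic functions, so its value is $c_2$. On the free group of rank two it converges to an end with an atomless law, so its value is $c_3$. By Theorem 5.6, these three values can be prescribed freely and determine the entire trace on countable spaces.

## Appendix A. Proofs

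We use two standard facts about finite kernels on standard Borel spaces. The total variation norm of a signed kernel is Borel in its parameter. Radon–Nikodym densities between kernels can be chosen jointly Borel.

### A.1 Proof of Lemma 4.2

Clearly $s_4=e_P$. For $i\le3$, put
$$u_i(z)=\sup\{\lambda_z(I): I\text{ is a finite union of members of }\mathcal K_i\}.$$
Suppose $u_i$ is Borel. Then $u_i\le Pu_i\le e_P$, so $s_i=\lim_nP^nu_i$ is an upper bound in $[0,e_P]$. Any other upper bound has boundary limit $1$ on each member of $\mathcal K_i$. It therefore dominates $u_i$, and hence $s_i$. It remains to prove that $u_i$ is Borel.

**Step 1: a Borel overlap function.** Put $M_n=\frac1n\sum_{k<n}P^k$. For a finite signed measure $\sigma$ on $Z$,
$$\Big\|\int\lambda_y\,\sigma(dy)\Big\|=\liminf_n\|\sigma M_n\|. \tag{2}$$
This is a formula of Derriennic [17]; we include the argument to cover killing. The left side is the supremum of $\sigma h$ over $h\in H(P)$ with $|h|\le1$. Since $\sigma h=\sigma M_nh$, it is at most the right side.

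Conversely, choose $|f_n|\le1$ with $\sigma M_nf_n=\|\sigma M_n\|$, and put $m=\sum_k2^{-k}|\sigma|P^k$. Since $mP\le2m$, the kernel $P$ acts weak\*-continuously on $L^\infty(m)$. A weak\* cluster point $g$ of $M_nf_n$ satisfies $|g|\le1$ and $Pg=g$ almost everywhere, and $\sigma g\ge\liminf\|\sigma M_n\|$. Under the initial measure $|\sigma|$, the process $g(X_n)$ is a bounded martingale. Hence the invariant function $\limsup g(X_n)$ has integral $\sigma g$ against $\int\lambda_y\,\sigma(dy)$. This proves (2).

For integers $t\ge1$, define
$$k_t(z,y)=\min_{I\in\mathcal I}\{\lambda_y(I^c)+t\lambda_z(I)\}=\tfrac12\big(e_P(y)+te_P(z)-\|\lambda_y-t\lambda_z\|\big).$$
By (2), $k_t$ is jointly Borel. So is $k_\infty=\sup_tk_t$, which is the mass of the part of $\lambda_y$ absolutely continuous with respect to $\lambda_z$. For $t\in\{1,\infty\}$, put
$$E_z^t=\{\limsup_nk_t(z,X_n)>0\}\in\mathcal I .$$

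**Step 2: $u_3(z)=\lambda_z(E_z^\infty)$.** If $\lambda_z(I)=0$, then $k_\infty(z,X_n)\le\lambda_{X_n}(I^c)\to0$ on $I$. So every $\lambda_z$-null invariant subset of $E_z^\infty$ is negligible. The finite measure $\lambda_z$ is thus strictly positive below $E_z^\infty$, which gives $E_z^\infty\in\mathcal K_3$.

Conversely, let $I\in\mathcal K_3$. A maximal disjoint family of nonzero $\lambda_z$-null elements below $I$ is countable. Remove its union to obtain $J$. Then $\lambda_z(J)=\lambda_z(I)$, and maximality gives $\lambda_y|_J\ll\lambda_z$ for every $y$. Hence $k_\infty(z,X_n)\ge h_J(X_n)\to1$ on $J$, so $J\subseteq E_z^\infty$.

**Step 3: $u_2(z)=\lambda_z(E_z^1)$.** If $J$ is an atom, then $k_1(z,y)\ge\min\{h_J(y),h_J(z)\}$. So $E_z^1$ contains every atom charged by $\lambda_z$.

Below $E_z^1\subseteq E_z^\infty$, the algebra $\partial P$ is the measure algebra of $\lambda_z$. Remove its countably many atoms. For any $\varepsilon>0$, the remainder splits into finitely many events $I$ with $\lambda_z(I)<\varepsilon$. On each of them,
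$$\limsup_n k_1(z,X_n)\le\lim_n\lambda_{X_n}(I^c)+\lambda_z(I)<\varepsilon .$$
By the definition of $E_z^1$, the remainder is negligible.

**Step 4: recurrent atoms.** We use the construction underlying Hopf's decomposition [16]. Let $\varphi_z=\sum_k2^{-k}P^k(z,\cdot)$. Let $p(z,\cdot)$ be the sum of jointly Borel densities of the measures $P^k(z,\cdot)$ with respect to $\varphi_z$. Put $C_z=\{p(z,\cdot)=\infty\}$, and let $R_z$ be the event of visiting $C_z$ infinitely often.

For Borel $E\subseteq C_z$, let $q(y)=1_E(y)\,\mathbb P_y(\text{no return to }E)$. The $\mathbb P_z$-probability that there is a last visit to $E$ equals
$$N_Pq(z)=\int q(y)\,p(z,y)\,\varphi_z(dy).$$
This integral is $0$ or $\infty$, and so it is $0$. Thus, $\mathbb P_z$-almost surely, a path that visits $E$ does so infinitely often.

Let $J$ be an atom with $\lambda_z(J)>0$, and put $h=h_J$.

*Suppose $J\subseteq R_z$.* For $f\in\mathcal S(P)$, apply the preceding statement to $E=C_z\cap\{a<f<b\}$ with $a,b$ rational. It gives $\lim f(X_n)=f(X_\tau)$ almost surely on $J$, where $\tau$ is the first entrance time of $C_z$. So $\Lambda_h(f)=\mathbb E_z[f(X_\tau)\mid J]$, and $J$ is recurrent by monotone convergence.

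*Suppose $J$ is disjoint from $R_z$.* Put $g=1/(1+p(z,\cdot))$, so that $N_Pg(z)\le2$. The functions $f_k=\min(1,kN_Pg)$ lie in $\mathcal S(P)$ and satisfy $P^nf_k(z)\to0$. Hence $\Lambda_h(f_k)=0$. Their increasing limit $f$ equals $1$ off $C_z$, so $\Lambda_h(f)=1$. Thus $J$ is not recurrent.

It follows that $u_1(z)=\lambda_z(E_z^1\cap R_z)$. The events in Steps 2–4 are jointly Borel in $z$ and the path, so $u_1,u_2,u_3$ are Borel.

**Step 5: countable spaces.** For a probability $\nu$ of full support, $\partial P$ is the measure algebra of $\sum_z\nu(z)\lambda_z$. Hence $\mathcal K_3=\partial P$, and there are only countably many atoms. Among the states accessible from $z$, the set $C_z$ consists of the recurrent ones. Ending in a given recurrent class is an atom, because bounded harmonic functions are constant on that class. By Step 4, these are exactly the recurrent atoms. ∎

### A.2 Proof of Lemma 4.3

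An affine order isomorphism between intervals of harmonic functions preserves extreme points and least upper bounds. It therefore preserves $\mathcal K_2,\mathcal K_3,\mathcal K_4$ and their suprema. In each part we construct such an isomorphism and check $\mathcal K_1$ separately.

**Part 1.** The maps $A:H(BA)\to H(AB)$ and $B:H(AB)\to H(BA)$ are positive and mutually inverse. They exchange $e_{BA}$ and $e_{AB}$, which are the greatest harmonic functions below $1$.

The map $B$ sends $\mathcal S(AB)$ into $\mathcal S(BA)$ and preserves increasing limits. For an atom $h$ of $AB$ and $f\in\mathcal S(AB)$,
$$th\le f\ \Longrightarrow\ tBh\le Bf\ \Longrightarrow\ th\le ABf\le f .$$
So $\Lambda_h(f)=\Lambda_{Bh}(Bf)$. If $Bh$ is recurrent, then so is $h$. The converse is symmetric.

**Part 2.** We have $Q=B+AQ$ and $Q1\le N_A(1-A1)=1-e_A$. Hence $N_Qe_A\le1-e_Q$. Every $a\in H(A)$ satisfies $|a|\le\|a\|_\infty e_A$, so
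$$\Phi(a,g)=N_Qa+g,\qquad (a,g)\in H(A)\oplus H(Q),$$
is a bounded function. If $u=\Phi(a,g)$, then $u=a+Qu$. Therefore $Au=a+Qu-Bu$, that is, $Pu=u$.

Conversely, let $u\in H(P)$. Iterating $u=Au+Bu$ gives $u=a+Qu$, with $a=\lim A^nu\in H(A)$. Iterating again gives $u=N_Qa+g$, with $g=\lim Q^nu\in H(Q)$. The pair is unique, since $a=u-Qu$.

Thus $\Phi$ is a positive bijection with a positive inverse. Both coordinates of $\Phi^{-1}e_P$ are at most $1$, and $\Phi(e_A,e_Q)\le1$. So $\Phi(e_A,e_Q)=e_P$, and $\partial P\cong\partial A\times\partial Q$. The atoms of this product are those of its factors. A pair lies in $\mathcal K_3$ exactly when both entries do.

For recurrence, note that iterating $f\ge Af+Bf$ gives
$$f\ge\lim_nA^nf+Qf\qquad(f\in\mathcal S(P)). \tag{3}$$
In particular, $\mathcal S(P)\subseteq\mathcal S(A)\cap\mathcal S(Q)$.

*Let $g$ be an atom of $Q$.* If it is recurrent for $Q$, the inclusion shows that it is recurrent for $P$. Conversely, for $f\in\mathcal S(Q)$ we have $PQf\le AQf+Bf=Qf$. So $f\mapsto Qf$ maps $\mathcal S(Q)$ into $\mathcal S(P)$. It preserves increasing limits and $\Lambda_g$, which proves the converse.

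*Let $a$ be an atom of $A$, and put $h=N_Qa\ge a$.* If $f\in\mathcal S(P)$ and $ta\le f$, then (3) gives $f\ge ta+Qf$, and hence $f\ge th$. So $\Lambda_h=\Lambda_a$ on $\mathcal S(P)$, and recurrence of $a$ implies recurrence of $h$.

Conversely, for $f\in\mathcal S(A)$ put $\tilde f=\min(1,f+Q1)$. Then
$$P\tilde f\le Af+AQ1+B1\le f+Q1,$$
so $\tilde f\in\mathcal S(P)$. If $ta\le\tilde f$, then $ta\le f+A^nQ1$ for every $n$. Here $A^nQ1=\sum_{j\ge n}A^jB1\to0$. Since also $f\le\tilde f$, we get $\Lambda_a(f)=\Lambda_a(\tilde f)=\Lambda_h(\tilde f)$. The map $f\mapsto\tilde f$ preserves increasing limits, so recurrence of $h$ implies recurrence of $a$. ∎

### A.3 Proof of Theorem 4.5

Write $b_P=\sum_ic_i(s_i(P)-s_{i-1}(P))\in[0,e_P]$. By linearity, $b$ satisfies both identities of Lemma 4.3.

**(P).** For $F(a,V)=r+Ea+PV$, the selected solution is $(N_Pr+b_P)+N_PEa$. This is a Bellman transformer in $a$, because $N_P(r+E1)\le1-e_P$.

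**(S).** Let $F=r+A$ and $G=r'+B$. Expanding the series gives
$$N_{AB}(r+Ar')=r+AN_{BA}(r'+Br).$$
Adding $b_{AB}=Ab_{BA}$ proves (S).

**(D).** Let $F(V,W)=r+BV+AW$, with $P=A+B$ and $Q=N_AB$. The inner solution is $N_Ar+b_A+QV$. The outer solution is therefore
$$N_QN_Ar+N_Qb_A+b_Q=N_Pr+b_P .$$
Here $N_QN_A=N_P$, because both sides sum all words in $A$ and $B$.

**Test values.** The loop has one atom, and it is recurrent. The ray also has one atom. It is not recurrent, since the superharmonic functions $1_{\{0,\dots,k\}}$ have $\Lambda=0$ and increase to $1$.

The binary tree is countable. Its limiting word has an atomless law from every state, so $s_2=0$ and $s_3=1$.

For the continuum tree, suppose $h_I(w)>0$. Then $h_I(wt)>0$ for uncountably many letters $t$. Intersecting $I$ with the events "the path eventually extends $wt$" gives uncountably many disjoint nonzero elements. Hence $s_3=0$. ∎

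### A.4 Proof of Lemma 5.1

Let $\pi$ be restriction to $C$, and define $K(U)=\operatorname{fix}_WT(U,W|_{Z\setminus C})$ for $U\in\mathbb B(C)$. This is a transformer by (P). The fixed-point equation gives $\pi K=T_C$. By (D) and (S),
$$\operatorname{fix}T=\operatorname{fix}(K\pi)=K(\operatorname{fix}T_C).$$
Applying $\pi$ proves the claim. ∎

We also use below that, by (S), $\operatorname{fix}$ commutes with relabelling states.

### A.5 Proof of Lemma 5.3

Call $P$ *settled* if $\operatorname{fix}(r+P)=\operatorname{fix}_c(r+P)$ for every $0\le r\le1-P1$. Two rules apply.

- If $e_P=0$, then $P$ is settled, because the fixed point is unique.
- If $P=A+B$ and both $A$ and $Q=N_AB$ are settled, then $P$ is settled. Indeed, apply (D) to $r+BV+AW$. Both traces give the same inner solution, and its kernel is $Q$.

**Transient kernels.** Suppose each state is almost surely visited finitely often. Fix an initial law $\nu$ of full support. Choose finite sets $D_0\subseteq D_1\subseteq\cdots$ exhausting $Z$ with the following property. With probability at least $1-2^{-n}$, every state visited up to one step after the last visit to $D_n$ belongs to $D_{n+1}$. This is possible because those states form an almost surely finite set.

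Define the level $\ell(z)=\min\{n:z\in D_n\}$. On almost every infinite path, $\ell(X_t)\to\infty$. By Borel–Cantelli, for all large $t$,
$$\ell(X_s)\le\ell(X_t)+1\qquad\text{for every }s\le t+1. \tag{4}$$
This holds from every initial state, since $\nu$ has full support. We now split three times.

1. Write $P=A+B$, where $B$ consists of the transitions into even levels. By (4), an infinite path eventually skips no level on its way up. So $e_A=0$. Let $Q$ be the sampled kernel. By (4) and parity, every sufficiently late step of a $Q$-path changes the level by $0$ or $+2$.
2. Write $Q=A'+B'$, where $A'$ consists of the transitions that preserve the level. Levels tend to infinity, so $e_{A'}=0$. Let $Q'$ be the sampled kernel. Almost surely, all but finitely many of its steps go from an even level to the next even level.
3. Let $A''$ consist of the transitions of $Q'$ of that kind. It is layered, with layers $\ell^{-1}\{2k,2k+1\}$, and so it is settled by hypothesis. The remaining transitions occur finitely often. Their sampled kernel $Q''$ therefore has $e_{Q''}=0$.

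The two rules settle $Q'$, then $Q$, then $P$.

**Irreducible recurrent kernels.** Choose a state $o$, and let $B$ consist of the transitions into $o$. Then $e_A=0$, and the sampled kernel is $QV=V(o)1$. It is stochastic, so it admits only the zero reward. It factors through one state, and (S) gives the constant value $c_1$ under both traces. Hence $Q$ and $P$ are settled.

**General kernels.** Let $R$ be the union of the recurrent classes. Let $B$ consist of the rows of $P$ indexed by $R$. Then $A=P-B$ is transient, and so it is settled. The sampled kernel $Q$ equals $P$ on $R$ and has transitions only into $R$. A fixed point of $r+Q$ is therefore determined by its values on $R$. The two traces agree there, by Lemma 5.1 and the previous case. So $Q$ and $P$ are settled. ∎

### A.6 Proof of Lemma 5.4

**Part 1.** First let $r$ have finite support. Both sides are fixed points of $r+P$. By Lemma 5.1 they agree on all sufficiently late layers. Backward induction then gives agreement everywhere.

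In general, write $r=(1-P1)a$ with $a\in\mathbb B(Z)$. By (P), the map $a\mapsto\operatorname{fix}((1-P1)a+P)$ is a Bellman transformer, so it preserves increasing limits. Approximating $a$ from below by finitely supported functions proves the claim.

**Part 2.** By (D) and part 1, $v_P$ is a fixed point of
$$V\mapsto\operatorname{fix}_W\big((P-A)V+AW\big)=v_A+N_A(P-A)V .$$
The inequalities follow from $N_A(P-A)1\le1-e_A$.

**Part 3.** Let $C$ be the union of the chosen layers. Write $P=A+B$, where $B$ consists of the transitions into $C$. Then $e_A=0$, so (D) gives $v_P=v_Q$. The sampled kernel $Q$ maps into $C$ and restricts there to $\widetilde P$. Now apply Lemma 5.1. ∎

### A.7 Proof of Proposition 5.5

By Lemma 5.1, we may assume that $Z_0=\{z\}$ and that every state is accessible from $z$. All probabilities refer to $\mathbb P_z$. Let $\mathcal T$ be the tail $\sigma$-field.

**Step 1: a chain of rays and trees.** List the atoms of $\mathcal T$ as $J_1,J_2,\dots$; the list may be finite or empty. Let $D$ be the complement of their union. Every separable atomless probability algebra is isomorphic to that of fair coin tossing [18, §41]. So, if $D$ is not null, $\mathcal T|_D$ is generated modulo null sets by bits that are independent and fair given $D$.

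Let $\Pi_m$ be the partition consisting of the first $m$ atoms, the union of the other atoms, and the $2^m$ parts of $D$ determined by the first $m$ bits. Discard null cells. These partitions are nested and generate $\mathcal T$.

Let $Y_m$ be the cell of $\Pi_m$ containing the path. Then $(Y_m)$ is a layered Markov chain; call its kernel $R$. From a cell $J_i$ it is a ray, and from a cell inside $D$ it is a binary tree. The mass of the remaining cell tends to zero. By Lemma 5.1,
$$\mathbb E\,v_R(Y_m)\longrightarrow c_2p+c_3(1-p). \tag{5}$$

**Step 2: interleaving the chains.** We choose increasing sequences $n_k$ and $m_k$, with $n_0=0$, such that $U_k=X_{n_k}$ and $W_k=Y_{m_k}$ satisfy
$$\sum_u\mathbb E\,\big|\mathbb P(U_k=u\mid U_{k+1})-\mathbb P(U_k=u\mid W_k)\big|\le2^{-k}, \tag{6}$$
$$\sum_w\mathbb E\,\big|1_{\{W_k=w\}}-\mathbb P(W_k=w\mid U_{k+1})\big|\le2^{-k}. \tag{7}$$

Suppose $n_k$ is given. Martingale convergence gives $\mathbb P(U_k=u\mid Y_m)\to\mathbb P(U_k=u\mid\mathcal T)$ in $L^1$. For $n\ge n_k$, the Markov property gives
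$$\mathbb P(U_k=u\mid X_n)=\mathbb P(U_k=u\mid X_n,X_{n+1},\dots).$$
By reverse martingale convergence, this has the same $L^1$ limit. The sum in (6) is finite, so we can fix $m_k$ such that (6) holds for all large $n_{k+1}$.

For a tail event $E$, we have $\mathbb P(E\mid X_n)=\mathbb P(E\mid X_0,\dots,X_n)\to1_E$ in $L^1$. Hence (7) also holds for all large $n_{k+1}$.

**Step 3: approximate factorization.** Let $\widetilde P$ and $\widetilde R$ be the kernels of $(U_k)$ and $(W_k)$. Define stochastic kernels between their state spaces, layer by layer:
$$A(u,w)=\mathbb P(W_k=w\mid U_k=u),\qquad B(w,u')=\mathbb P(U_{k+1}=u'\mid W_k=w).$$
Bayes' rule gives
$$\mathbb P(U_k=u)\,(\widetilde P-AB)(u,u')=\mathbb E\Big[\big(\mathbb P(U_k=u\mid U_{k+1})-\mathbb P(U_k=u\mid W_k)\big)1_{\{U_{k+1}=u'\}}\Big],$$
$$\mathbb P(W_k=w)\,(\widetilde R-BA)(w,w')=\mathbb E\Big[\big(1_{\{W_k=w\}}-\mathbb P(W_k=w\mid U_{k+1})\big)1_{\{W_{k+1}=w'\}}\Big].$$
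Summing absolute values and using (6) and (7), we obtain
$$\mathbb E\|(\widetilde P-AB)(U_k,\cdot)\|_1\le2^{-k},\qquad \mathbb E\|(\widetilde R-BA)(W_k,\cdot)\|_1\le2^{-k}.$$

**Step 4: transferring the value.** Let $L$ be the entrywise minimum of the layered kernels $\widetilde P$ and $AB$. Lemma 5.4(2) gives $|v_{\widetilde P}-v_{AB}|\le1-e_L=N_L(1-L1)$. Since $L\le\widetilde P$,
$$\mathbb E\,|v_{\widetilde P}-v_{AB}|(U_k)\le\sum_{j\ge k}\mathbb E\,(1-L1)(U_j)\le2^{1-k}.$$
The same argument gives $\mathbb E\,|v_{\widetilde R}-v_{BA}|(W_k)\le2^{1-k}$.

By (S), $v_{AB}=Av_{BA}$. Hence $\mathbb E\,v_{AB}(U_k)=\mathbb E\,v_{BA}(W_k)$. By harmonicity, $v_P(z)=\mathbb E\,v_P(U_k)$. Combining these facts with Lemma 5.4(3) gives
$$|v_P(z)-\mathbb E\,v_R(W_k)|\le2^{2-k}.$$
Let $k\to\infty$ and apply (5). ∎

### A.8 Proof of Theorem 5.6

Theorem 4.5 shows that the traces $\operatorname{fix}_c$ exist and are distinct. It also supplies a different extension to $\mathsf{Bell}$ for each $c_4$.

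Now let $\operatorname{fix}$ be any total trace, with test values $c$. The trace $\operatorname{fix}_c$ has the same test values. By Proposition 5.5, the two agree on stochastic layered kernels.

Let $P$ be an arbitrary layered kernel. Add one state to each layer, and extend $P$ by zero to a kernel $A$. Send the missing mass of each row to the added state in the next layer. This gives a stochastic layered kernel $\widehat P\ge A$.

For either trace, Lemma 5.4(2) determines $v_A$ from $v_{\widehat P}$. Lemma 5.1 then determines $v_P$, and Lemma 5.4(1) determines $\operatorname{fix}(r+P)$. So the traces agree on all layered transformers. By Lemma 5.3 they are equal. ∎

### A.9 Proof of Corollary 5.7

The opposite category is the subcategory of $\mathsf{Bell}_\omega$ with $r=0$. The displayed trace is the restriction of $\operatorname{fix}_{(0,0,0)}$.

Let $\dagger$ be the Conway operator of any trace on this subcategory. Represent a transformer $r+P$ by the linear morphism $L(t,V)=tr+PV$, with an extra parameter $t\in[0,1]$. Define $\operatorname{fix}(r+P)=L^\dagger(1)$.

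If $L(t,a,V)=tr+Ea+PV$, then naturality along $t\mapsto(t,ta)$ gives
$$\operatorname{fix}_V(r+Ea+PV)=L^\dagger(1,a). \tag{8}$$
This proves (P). Laws (S) and (D) are the Conway identities with parameter $t$, evaluated at $t=1$. So $\operatorname{fix}$ is a total trace on $\mathsf{Bell}_\omega$.

For a zero-reward loop, naturality shows that the linear map $L^\dagger(t)$ does not depend on $t$. It is therefore zero. All three test values vanish, so $\operatorname{fix}=\operatorname{fix}_{(0,0,0)}$ by Theorem 5.6. Equation (8) with $r=0$ now gives $(Ea+PV)^\dagger=N_PEa$, which is the displayed trace. ∎

### A.10 Proof of Theorem 6.1

A context with $k$ occurrences of the hole has the form
$$\mathcal C[M]=\operatorname{Tr}\big((\mathrm{id}\times M^{\times k})\circ f\big),$$
where $f=(H,K)$ is a Bellman transformer independent of $M$. For the hole itself this follows from yanking, with $f$ the swap. Naturality, superposing and vanishing show that the form is preserved by composition, products and trace.

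Thus $\mathcal C[M](a)=H(a,v)$, where $v=M^{\times k}K(a,v)$. Let $v'$ be the corresponding solution for $M'$. The map $K$ is nonexpansive, and products carry the sup metric. Therefore
$$\|v-v'\|_\infty\le\gamma\|v-v'\|_\infty+d_\infty(M,M').$$
Since $H$ is nonexpansive, the bound follows.

For equality, close a one-state loop around $Mv=\gamma v$ and $M'v=\varepsilon+\gamma v$, with $0<\varepsilon\le1-\gamma$. ∎

### A.11 Proof of Theorem 6.2

An exact abstraction satisfies $r=\phi^*\widehat r$ and $P\phi^*=\phi^*\widehat P$. Hence $N_Pr=\phi^*N_{\widehat P}\widehat r$ and $e_P=\phi^*e_{\widehat P}$. Both boundary terms lie between $(\min_ic_i)e_P$ and $(\max_ic_i)e_P$, which gives the upper bound.

Word length is an exact abstraction from $P_3$ to $P_2$, and both chains collapse exactly to $P_1$. These three abstractions realize all the differences $|c_i-c_j|$.

Finally, the fixed point of $\gamma T+(1-\gamma)b$ is
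$$\sum_n\gamma^{n+1}P^nr+b(1-\gamma)\sum_n\gamma^nP^n1 .$$
As $\gamma\uparrow1$, it converges pointwise to $N_Pr+be_P$. ∎

### A.12 Proof of Proposition 7.1

For any total trace, put $c=\operatorname{fix}(\mathrm{id}_{[0,1]})$ and
$$\alpha(x)=\operatorname{fix}_y\min(x,y),\qquad\beta(x)=\operatorname{fix}_y\max(x,y).$$
Then $\alpha(1)=\beta(0)=c$. Law (D) gives $\operatorname{fix}\alpha=\operatorname{fix}\beta=c$, so $\alpha(c)=\beta(c)=c$.

**Part 1.** Least fixed points of monotone maps on complete lattices satisfy (S) and (D), and are monotone in parameters [6]. For (P), suppose $\|a-a'\|_\infty\le\delta$, and let $\ell$ be the least fixed point of $F(a,\cdot)$. Then $\min(1,\ell+\delta)$ is a pre-fixed point of $F(a',\cdot)$. This proves nonexpansiveness in the parameter. Greatest fixed points are dual.

Now take any total trace. If $T_0\le T_1$, apply (P) to $\max(T_0V,\min(a,T_1V))$, with $a\in[0,1]$. This gives $\operatorname{fix}T_0\le\operatorname{fix}T_1$.

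By monotonicity, $\alpha=c$ on $[c,1]$ and $\beta=c$ on $[0,c]$. Put $t=\min(c,1-c)$, $F(y)=(y-t)^+$ and $G(y)=\min(1,y+t)$. Then $FG=\min(1-t,\cdot)$ and $GF=\max(t,\cdot)$. Law (S) gives
$$c=\alpha(1-t)=F(\beta(t))=c-t .$$
So $c\in\{0,1\}$.

Suppose $c=0$, and let $\ell$ be any fixed point of $T$. Put $G(V)=\sup_z(V(z)-\ell(z))^+$ and $F(s)=\min(1,\ell+s)$. Then $T\le FG$ and $GF\le\mathrm{id}$. Hence
$$\operatorname{fix}T\le F(\operatorname{fix}(GF))=F(0)=\ell .$$
So the trace selects least fixed points. The case $c=1$ is dual.

**Part 2.** The nonexpansive map $F_x(y)=(x-y)^+$ satisfies $F_xF_x=\min(x,\cdot)$. By (S), $\alpha(x)=F_x(\alpha(x))$, so $\alpha(x)=x/2$. Then $c=\alpha(1)=1/2$, whereas $\alpha(c)=c$ forces $c=0$. This is a contradiction. ∎
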